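\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\tO}{\widetilde O}

\title{Graded trace-penalty minimization with optimal conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graded extension of weighted trace-penalty minimization (WTPM) is analyzed for computing the $p$ lowest eigenvectors of a real symmetric $n\times n$ matrix whose $p+1$ lowest eigenvalues are distinct. Let $\kappa_0$ be the spectral range divided by the smallest of the $p$ lowest gaps. We first determine the optimal weight matrix of WTPM through a scalar convex problem, and show that its Hessian condition number can still exceed $\kappa_0$ by an unbounded factor as $p$ grows. We then let the penalty parameter increase geometrically along the columns. The minimizers remain scaled eigenvectors and no spurious local minimum appears, while a suitable shift reduces the condition number to at most $10\kappa_0$ for every $p$. It can be brought arbitrarily close to $\kappa_0$ when the $(p+1)$-st eigenvalue lies in the lower half of the spectral range, and no smooth penalty on the Gram matrix goes below $\kappa_0$. Finally, in exact arithmetic and given constant-factor spectral bounds, fixed-step gradient descent from an exponentially small graded Gaussian point finds all $p$ eigenvectors to accuracy $\varepsilon$, with probability at least $1-\tau$, in $O(\kappa_0\log(n\kappa_0/(\tau\varepsilon)))$ iterations.
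\end{abstract}

\noindent\textbf{Key words.} Eigensolver, Trace-Penalty Minimization, Condition Number, Global Convergence

\noindent\textbf{MSC codes.} 65F15, 90C26

\section{Introduction}

In the full configuration interaction (FCI) discretization of the Schr\"odinger equation \cite{KH}, the ground state and the first excited states solve
\[
Av_i=\lambda_iv_i,\qquad i=1,\dots,p,
\]
where $A\in\bbR^{n\times n}$ is symmetric and $n$ grows combinatorially with the size of the system. At this scale orthogonalization is costly, and mixing eigenvectors damages the approximate sparsity that solvers such as \cite{CDFCI} exploit. One therefore wants an unconstrained objective whose minimizers are the individual eigenvectors. Throughout the paper $p<n$, the eigenvectors $v_1,\dots,v_n$ are orthonormal, and
\begin{equation}\label{eq:spectrum}
\lambda_1<\dots<\lambda_p<\lambda_{p+1}\le\dots\le\lambda_n .
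\end{equation}
We write
\[
\delta_i=\lambda_{i+1}-\lambda_i,\qquad \delta=\min_{i\le p}\delta_i,\qquad
\Delta=\lambda_n-\lambda_1,\qquad \kappa_0=\Delta/\delta\ge p .
\]

The trace-penalty model of Wen, Yang, Liu and Zhang \cite{WYLZ} determines only an invariant subspace. Gao, Li and Shen \cite{GLS} removed its rotational symmetry by a diagonal matrix $W$ with distinct entries, which gives weighted trace-penalty minimization (WTPM),
\begin{equation}\label{eq:wtpm}
\min_{X\in\bbR^{n\times p}}\ \tfrac12\tr(X^\top AX)+\tfrac{\mu}{4}\fnorm{X^\top X-W}^2 .
\end{equation}
They showed that all local minimizers are global and consist of scaled eigenvectors, and they computed the Hessian condition number $\kappa$ at these points. They also posed the problem of minimizing $\kappa$ over $W$ and gave a heuristic solution.

Other approaches to individual eigenvectors fall into two groups. The first keeps an objective function. For the Brockett cost on the Stiefel manifold, the optimal weights of Siegel \cite{Siegel} give a condition number of order $\Delta\sum_{i\le p}\delta_i^{-1}$. Peng and Gao \cite{PG} optimize the Riemannian conditioning further by rescaling the constraint with spectral information. Ryu et al.\ \cite{Ryu} add up nested low-rank objectives and identify the global minimizers of the sum. Landscapes without spurious minima are known for linear autoencoder analogues \cite{Oftadeh,Bao}, for which Bao et al.\ \cite{Bao} prove lower bounds on the condition number that grow with $p$. The second group gives up the objective in favor of a triangular update. It includes EigenGame \cite{Gemp} and parallel deflation \cite{Liao}, whose rates are obtained by treating one column after another. It also includes the triangularized orthogonalization-free method (TriOFM) \cite{TriOFM}, whose global convergence was proved in \cite{TriOFMglobal} without a rate.

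In this paper we show that the dependence on $p$ can be removed without giving up a quartic unconstrained objective. We replace $\mu$ in \eqref{eq:wtpm} by a nondecreasing sequence and study the graded model
\begin{equation}\label{eq:model}
f(X)=\frac12\tr(X^\top AX)+\frac14\sum_{i,j=1}^p\mu_{\min(i,j)}\,(X^\top X-W)_{ij}^2 .
\end{equation}
Under \eqref{eq:spectrum} we obtain the following results.
\begin{enumerate}
\item The landscape theorems and the Hessian formula of \cite{GLS} extend to \eqref{eq:model} under a monotonicity condition on the parameters (Theorems~\ref{thm:stat}--\ref{thm:hess}).
\item The optimal weight problem for WTPM is solved exactly in terms of the eigenvalues (Theorem~\ref{thm:optW}). Every admissible $W$ satisfies $\kappa\log\kappa\ge2\Delta\sum_{i<p}\delta_i^{-1}$.
\item For $\mu_i=2^{i-1}$ and $W=\diag(\sigma/\mu_i)$ with any $\sigma\in[\lambda_{p+1},\lambda_n]$, we have $\kappa\le10\kappa_0$. If $\lambda_{p+1}\le(\lambda_1+\lambda_n)/2$, a steeper grading and a suitable $\sigma$ bring $\kappa$ arbitrarily close to $\kappa_0$. No $C^2$ penalty $g(X^\top X)$ gives less than $\kappa_0$ (Theorem~\ref{thm:optimal}).
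\item Given constant-factor spectral bounds, gradient descent on the graded model converges globally in $O(\kappa_0\log(n\kappa_0/(\tau\varepsilon)))$ iterations, with failure probability at most $\tau$ (Theorem~\ref{thm:global}). This result assumes exact arithmetic and an exponentially small, graded Gaussian initial point. It also covers TriOFM under the same restrictions.
\end{enumerate}

Two ingredients come from earlier work. After its columns are rescaled, the model in item~3 is a jointly nested objective in the sense of \cite{Ryu} (Remark~\ref{rem:nested}); what is new is the choice of weights and scaling and the resulting optimal conditioning. The proof of item~4 combines the triangular factorization used in the classical analysis of the QR algorithm \cite{Wilkinson} with the observation that gradient descent from a small initial point first acts as a power method and then acquires eigencomponents one at a time \cite{SS,LLL,JCD}.

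Section~\ref{sec:model} studies the landscape and the conditioning. Section~\ref{sec:alg} treats algorithms and proves the global rate. Section~\ref{sec:compare} compares the models on an equally spaced spectrum, and Section~\ref{sec:conclusion} concludes.

\section{Model Analysis}\label{sec:model}

We describe the stationary points of \eqref{eq:model} and its Hessian, and then optimize the parameters, first within WTPM and then in general. Write $W=\diag(w_1,\dots,w_p)$, $\sigma_i=\mu_iw_i$ and $a_i=\sigma_i-\lambda_i$.

\begin{assumption}\label{ass}
We have $0<\mu_1\le\dots\le\mu_p$ and $\sigma_1\ge\dots\ge\sigma_p>\lambda_p$. For each $i<p$, either $\mu_i<\mu_{i+1}$ or $\sigma_i>\sigma_{i+1}$.
\end{assumption}

For constant $\mu_i$ this is exactly the assumption of \cite{GLS}. It implies $a_1>\dots>a_p>0$ and
\begin{equation}\label{eq:strict}
\frac{\mu_j}{\mu_k}(\sigma_k-\lambda)<\sigma_j-\lambda\qquad(j<k,\ \lambda\le\lambda_p).
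\end{equation}

\subsection{Stationary Points}

Let $x_1,\dots,x_p$ be the columns of $X$ and let $S=X^\top X$. Then
\begin{equation}\label{eq:grad}
\nabla f(X)=AX+XH,\qquad H_{ij}=\mu_{\min(i,j)}(S-W)_{ij}.
\end{equation}

\begin{theorem}[Stationary Points]\label{thm:stat}
Under \eqref{eq:spectrum} and Assumption~\ref{ass}, the columns of a stationary point of $f$ are mutually orthogonal and satisfy $Ax_j=\vartheta_jx_j$, where $\vartheta_j=\sigma_j-\mu_j\norm{x_j}^2$.
\end{theorem}

\begin{proof}
Since $SH=-X^\top AX$ is symmetric, $SH=HS$. Suppose that rows $1,\dots,i-1$ of $S$ vanish off the diagonal, where $i<p$, and put $u_k=S_{ik}$ for $k>i$. For $j>i$, the $(i,j)$ entry of $SH-HS$ gives
\[
\sum_{k>i}(\mu_{\min(k,j)}-\mu_i)S_{kj}u_k+(\sigma_i-\sigma_j)u_j=0 .
\]
Multiplying by $u_j$ and summing over $j>i$, we obtain
\[
\sum_{l>i}(\mu_l-\mu_{l-1})\Bigl\lVert\sum_{k\ge l}u_kx_k\Bigr\rVert^2+\sum_{j>i}(\sigma_i-\sigma_j)u_j^2=0 .
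\]
Every term is nonnegative. If $\sigma_i>\sigma_{i+1}$, all $u_j$ vanish. Otherwise $\mu_{i+1}>\mu_i$, so $\sum_{k>i}u_kx_k=0$, and the inner product with $x_i$ gives $\sum_{k>i}u_k^2=0$. By induction $S$ is diagonal. The eigenvalue equations now follow from \eqref{eq:grad}.
\end{proof}

At a stationary point, the Hessian quadratic form in the direction $Z=(z_1,\dots,z_p)$ is therefore
\begin{equation}\label{eq:Q}
Q(Z)=\sum_jz_j^\top(A-\vartheta_jI)z_j+\frac12\sum_{i,j}\mu_{\min(i,j)}(x_i^\top z_j+z_i^\top x_j)^2 .
\end{equation}

\begin{theorem}[Global Minima]\label{thm:min}
Under \eqref{eq:spectrum} and Assumption~\ref{ass}, the global minimizers of $f$ are the $2^p$ matrices
\[
X^*=(\pm s_1v_1,\dots,\pm s_pv_p),\qquad s_i=\sqrt{a_i/\mu_i}.
\]
At every other stationary point the Hessian has a negative eigenvalue.
\end{theorem}

\begin{proof}
Let $X$ be stationary and not of this form. By Theorem~\ref{thm:stat}, there is a first index $j$ such that $x_j$ is not a nonzero multiple of $v_j$. Either $x_j=0$ and $\vartheta_j=\sigma_j$, or $x_j$ is an eigenvector orthogonal to $v_1,\dots,v_j$. In both cases $d:=\vartheta_j-\lambda_j>0$.

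If all columns are orthogonal to $v_j$, then $Q(v_je_j^\top)=-d<0$. Otherwise, since $\lambda_j$ is simple, some $x_k$ with $k>j$ is a nonzero multiple of $v_j$, and we may take the multiple to be positive. Then $\mu_k\norm{x_k}^2=\sigma_k-\lambda_j$, and \eqref{eq:strict} gives
\[
\Xi:=\mu_j\norm{x_k}^2-\mu_j\norm{x_j}^2-d=\frac{\mu_j}{\mu_k}(\sigma_k-\lambda_j)-(\sigma_j-\lambda_j)<0 .
\]
If $x_j=0$, then $Q(v_je_j^\top)=\Xi<0$. If $x_j\ne0$, take $z_j=\xi v_j$, $z_k=\zeta x_j/\norm{x_j}$, and all other columns zero. Then
\[
Q(Z)=-d\xi^2+d\zeta^2+\mu_j(\norm{x_k}\xi+\norm{x_j}\zeta)^2 .
\]
This binary form has determinant $d\,\Xi<0$, so it takes negative values.

Since $f$ is coercive, it has a global minimizer, which must be one of the matrices $X^*$. They all have the same value because $f$ is invariant under sign changes of columns.
\end{proof}

The last case includes the points whose columns are the correct eigenvectors in the wrong order. The test direction in the proof of \cite[Theorem~2.3]{GLS} does not apply to these points.

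\subsection{Hessian Operator}

\begin{theorem}\label{thm:hess}
Under \eqref{eq:spectrum} and Assumption~\ref{ass}, the eigenvalues of the Hessian at $X^*$ are the numbers $\lambda_m-\lambda_i$ $(i\le p<m)$, the numbers $2a_i$ $(i\le p)$, and the eigenvalues of
\[
M_{ij}=\begin{pmatrix}a_i-d&\sqrt{ra_ia_j}\\ \sqrt{ra_ia_j}&d+ra_j\end{pmatrix},\qquad
d=\lambda_j-\lambda_i,\quad r=\frac{\mu_i}{\mu_j},\quad i<j\le p .
\]
All of them are positive, and the largest is $\max\{\Delta,2a_1\}$.
\end{theorem}

\begin{proof}
Take all signs in $X^*$ positive and put $z_{mi}=v_m^\top z_i$. Then \eqref{eq:Q} becomes
\[
Q(Z)=\sum_{m,i}(\lambda_m-\lambda_i)z_{mi}^2+2\sum_ia_iz_{ii}^2+\sum_{i<j}\mu_i(s_iz_{ij}+s_jz_{ji})^2 ,
\]
and the block acting on $(z_{ij},z_{ji})$ is $M_{ij}$. Its determinant is $d[\sigma_i-\lambda_j-r(\sigma_j-\lambda_j)]$, which is positive by \eqref{eq:strict}. Its trace is $a_i+ra_j\in(0,2a_1)$.
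\end{proof}

We denote by $\kappa$ the ratio of the largest to the smallest Hessian eigenvalue at the minimizer.

\subsection{Optimal Weight Matrix}

We now solve the problem posed in \cite[Section~2.3]{GLS}. Let $p\ge2$ and let $\mathcal I$ be the interval of all $\nu>0$ with $\nu\le\delta_p$ and $\nu<\delta_i$ for $i<p$. For $\nu\in\mathcal I$ define
\begin{equation}\label{eq:rec}
\hat a_p(\nu)=\frac\nu2,\qquad
\hat a_i(\nu)=\frac{\delta_i+\nu}{\delta_i-\nu}\,\hat a_{i+1}(\nu)+\delta_i+\nu\qquad(i=p-1,\dots,1).
\end{equation}

\begin{theorem}[Optimal Weights for WTPM]\label{thm:optW}
Assume \eqref{eq:spectrum}, $p\ge2$ and $\mu_1=\dots=\mu_p=\mu$. Over all $W$ satisfying Assumption~\ref{ass},
\begin{equation}\label{eq:optW}
\min_W\kappa=\min_{\nu\in\mathcal I}\frac{\max\{\Delta,2\hat a_1(\nu)\}}{\nu}.
\end{equation}
The function on the right is convex and has a minimizer $\nu^*$, and the weights $\mu w_i=\lambda_i+\hat a_i(\nu^*)$ are optimal. Moreover, every admissible $W$ satisfies
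\begin{equation}\label{eq:klogk}
\kappa\log\kappa\ge2\Delta\sum_{i<p}\frac1{\delta_i}.
\end{equation}
\end{theorem}

\begin{proof}
Here $r=1$, and for $\nu>0$,
\[
\det(M_{ij}-\nu I)=(d-\nu)a_i-(d+\nu)(d-\nu+a_j).
\]
If $\nu\ge d$ and the diagonal entry $d-\nu+a_j$ is nonnegative, this determinant is negative. If $\nu<d$, that entry is positive. Hence
\begin{equation}\label{eq:pair}
M_{ij}\succeq\nu I\iff \nu<d\ \text{ and }\ a_i\ge\frac{d+\nu}{d-\nu}\,a_j+d+\nu .
\end{equation}
Let $\nu$ be the smallest Hessian eigenvalue for an admissible $W$. Theorem~\ref{thm:hess} and \eqref{eq:pair} with $j=i+1$ give $\nu\in\mathcal I$ and, by backward induction, $a_i\ge\hat a_i(\nu)$. Therefore $\kappa\ge\max\{\Delta,2\hat a_1(\nu)\}/\nu$.

Conversely, fix $\nu\in\mathcal I$ and choose $a_i=\hat a_i(\nu)$. Then $a_p>0$ and $a_i-a_{i+1}>\delta_i$, so $W$ is admissible. Put $q_i=(\delta_i+\nu)/(\delta_i-\nu)$. For $i<j$ we have $a_{i+1}\ge a_j+\lambda_j-\lambda_{i+1}$ and $q_i\ge(d+\nu)/(d-\nu)>1$, so \eqref{eq:rec} implies the right side of \eqref{eq:pair}. Thus all Hessian eigenvalues are at least $\nu$, and $\kappa\le\max\{\Delta,2\hat a_1(\nu)\}/\nu$.

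Solving the recursion gives
\[
\frac{2\hat a_1(\nu)}{\nu}=\prod_{l<p}q_l+2\sum_{i<p}\Bigl(1+\frac{\delta_i}\nu\Bigr)\prod_{l<i}q_l .
\]
Each factor is log-convex in $\nu$, so the function in \eqref{eq:optW} is convex. It tends to infinity at each endpoint of $\mathcal I$ that does not belong to $\mathcal I$, so its minimum is attained.

Finally, let $\nu$ again be the smallest eigenvalue for a given $W$. Then $\kappa\ge\prod_{l<p}q_l\ge\exp(2\nu\sum_{l<p}\delta_l^{-1})$ and $\nu\ge\Delta/\kappa$, which proves \eqref{eq:klogk}.
\end{proof}

\subsection{Optimal Penalty}

By \eqref{eq:klogk}, small gaps accumulate in WTPM whatever weights are used. With a graded penalty only the smallest gap matters. The lower bound below uses rotations as test directions, as in \cite{Bao}.

\begin{theorem}[Optimal Conditioning]\label{thm:optimal}
Assume \eqref{eq:spectrum}.
\begin{enumerate}
\item[(i)] Let $0<\chi<1$, $0<\rho\le(1-\chi)^2/(1+\chi)$ and $\sigma\ge\lambda_p+\delta$. Choose
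\begin{equation}\label{eq:graded}
\mu_i=\rho^{1-i},\qquad w_i=\sigma\rho^{i-1}.
\end{equation}
Then Assumption~\ref{ass} holds, and the Hessian spectrum at $X^*$ lies in
\[
\bigl[\chi\delta,\ \max\{\Delta,2(\sigma-\lambda_1)\}\bigr].
\]
In particular, $\kappa\le\kappa_0/\chi$ if $\sigma\le(\lambda_1+\lambda_n)/2$, and $\kappa\le2\kappa_0/\chi$ if $\sigma\le\lambda_n$. The pair $\rho=1/2$, $\chi=1/5$ is allowed.
\item[(ii)] Let $g$ be any $C^2$ function, possibly depending on $A$. Suppose that $X=(s_1v_1,\dots,s_pv_p)$, with all $s_i\neq0$, is a stationary point of $\frac12\tr(X^\top AX)+g(X^\top X)$ with positive definite Hessian. Then, with $s_{p+1}=0$,
\begin{equation}\label{eq:lower}
\kappa\ge\max_{i\le p}\frac{\Delta}{\delta_i}\cdot\frac{s_i^2+s_{i+1}^2}{s_i^2-s_{i+1}^2}\ge\kappa_0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $\sigma_i=\sigma$ and $\rho<1$, so Assumption~\ref{ass} holds. By Theorem~\ref{thm:hess}, only the blocks $M_{ij}$ remain to be bounded below. With $a=a_j$ we have $a_i=a+d$, and the characteristic polynomial of $M_{ij}$ is
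\begin{equation}\label{eq:char}
P(x)=(x-a)(x-d)-ra(x+d),\qquad a,d\ge\delta,\quad r\le\rho .
\end{equation}
Hence
\[
P(\chi\delta)\ge ad\bigl[(1-\chi)^2-\rho(1+\chi)\bigr]\ge0 .
\]
Since $\chi\delta$ is less than half the sum of the roots, both roots are at least $\chi\delta$.

(ii) Put $s_j=0$ for $j>p$. For $i\le p$ and $j>i$, consider the curve $\exp\bigl(t(v_jv_i^\top-v_iv_j^\top)\bigr)X$. The Gram matrix is constant along it, so the objective changes by $\frac12(\lambda_j-\lambda_i)(s_i^2-s_j^2)\sin^2t$. The initial velocity has squared norm $s_i^2+s_j^2$. Since $X$ is stationary,
\[
(\lambda_j-\lambda_i)\frac{s_i^2-s_j^2}{s_i^2+s_j^2}
\]
is a Rayleigh quotient of the Hessian, and in particular it is positive. The pair $(1,n)$ bounds the largest eigenvalue from below, and the pairs $(i,i+1)$ bound the smallest from above.
\end{proof}

Thus, if $\lambda_{p+1}\le(\lambda_1+\lambda_n)/2$, the infimum of $\kappa$ over all penalties on the Gram matrix is exactly $\kappa_0$. The bound \eqref{eq:lower} also shows that grading cannot be avoided. If $\delta_1=\dots=\delta_p$ and $\kappa\le c\kappa_0$ with $c>1$, then $s_i^2\ge\frac{c+1}{c-1}s_{i+1}^2$ for all $i<p$.

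\begin{remark}\label{rem:nested}
Under \eqref{eq:graded}, the substitution $x_i=\rho^{(i-1)/2}y_i$ turns $f$, up to a constant, into a positive combination of the functions $\fnorm{\sigma I-A-\sum_{i\le k}y_iy_i^\top}^2$, $k=1,\dots,p$. This is the joint nesting of \cite{Ryu} with geometric weights, where \cite{Ryu} recommends uniform ones. The condition number in Theorem~\ref{thm:optimal} refers to the variable $X$, so the scaling is an essential part of the model.
\end{remark}

\section{Algorithms}\label{sec:alg}

A condition number describes a method only near the solution. In this section we show that the graded model also admits a global iteration bound of order $\kappa_0$, up to a logarithm.

\subsection{Gradient Descent Method}

Suppose that bounds $\lambda_-\le\lambda_1$ and $\lambda_+\ge\lambda_n$ are known, and set
\[
\bar\Delta=\lambda_+-\lambda_-,\qquad\sigma=\lambda_++\bar\Delta,\qquad\eta=\frac1{8\bar\Delta}.
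\]
Apply the iteration $X\leftarrow X-\eta\nabla f(X)$ to the model \eqref{eq:graded}. It is convenient to store $y_j=\sqrt{\eta\mu_j}\,x_j$. By \eqref{eq:grad}, the iteration becomes
\begin{equation}\label{eq:iter}
Y(t+1)=Y(t)+\eta(\sigma I-A)Y(t)-Y(t)N(t),\qquad
N_{ij}=\rho^{\max(i-j,0)}\,y_i^\top y_j .
\end{equation}
A step has the same order of cost as a gradient step for WTPM. The minimizers become
\[
Y^*=(\pm\sqrt{b_1}\,v_1,\dots,\pm\sqrt{b_p}\,v_p),\qquad b_m=\eta(\sigma-\lambda_m)\in[\tfrac18,\tfrac14],
\]
so the stored columns converge to vectors of comparable length. Formula \eqref{eq:iter} also makes sense for $\rho=0$, with $0^0=1$. Up to scaling, it is then TriOFM \cite{TriOFM} applied to $A-\sigma I$.

\begin{theorem}[Global Convergence]\label{thm:global}
There are absolute constants $C_0,C_1$ with the following property. Assume \eqref{eq:spectrum}, and let
\[
0\le\rho\le\tfrac12,\quad K\ge\bar\Delta/\delta,\quad 0<\tau<1,\quad
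\omega=\max\{n,K,2/\tau\},\quad 0<\theta\le\omega^{-C_0}.
\]
Start \eqref{eq:iter} from $y_j(0)=\theta^{3K+j}g_j$, where $g_1,\dots,g_p$ are independent standard Gaussian vectors. Then with probability at least $1-\tau$ there is a choice of signs in $Y^*$ such that
\[
\fnorm{Y(t)-Y^*}\le\Bigl(1-\frac1{80K}\Bigr)^{t-T}\qquad\text{for all }t\ge T:=\lceil C_1K\log(1/\theta)\rceil .
\]
\end{theorem}

If $\theta=\omega^{-C_0}$ and $K=O(\kappa_0)$, every column reaches relative error $\varepsilon$ within $O(\kappa_0\log(n\kappa_0/(\tau\varepsilon)))$ steps. This is the usual bound for subspace iteration with orthogonalization at each step. The initial point is exponentially small in $K$, and the theorem makes no claim about floating-point arithmetic.

\subsection{Convergence Analysis}

We follow the factorization $Y=LDU$ along the iteration. The pivots obey nearly independent scalar recursions. They are initially of very different sizes, so we control the errors in a scaled norm that changes with time.

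\paragraph{Notation.}
We work in the eigenbasis of $A$, which preserves the Gaussian law. Put $\beta_m=1+b_m\in[\frac98,\frac54]$ and $\gamma=1/(8K)$. Then $b_k-b_{k+1}\ge\gamma$ for $k\le p$, and $p\le K$. The letters $c,c_0,C$ denote positive absolute constants. We write $x\lesssim y$ if $x\le\omega^Cy$, and $\tO(y)$ for a quantity of norm $\lesssim y$. The exponent $C$ never depends on $C_0$, $\theta$ or $t$. Since $n,p\le\omega$, entrywise and operator norms are interchangeable in this notation.

The constant $C_0$ is chosen last. In particular $T\lesssim\log(1/\theta)$, and both $\theta^{1/4}$ and $T\theta^{1/2}$ may be assumed smaller than any of the finitely many fixed powers of $1/\omega$ that occur.

For $F\in\bbR^{n\times p}$, let $F_k$ be its leading $k\times k$ block. Call $F$ \emph{regular} if $F=\tO(1)$ and $F_k^{-1}=\tO(1)$ for all $k\le p$. In a factorization $F=LDU$, the matrix $L\in\bbR^{n\times p}$ is unit lower trapezoidal, $D=\diag(d_k)$, and $U$ is unit upper triangular.

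\begin{lemma}\label{lem:ldu}
A matrix $F$ is regular if and only if $F=LDU$ with $L$, $L_p^{-1}$, $D^{\pm1}$, $U^{\pm1}$ all $\tO(1)$. A perturbation $\tO(\theta^{3/4})$ of a regular matrix has such a factorization, and its factors differ from the original ones by $\tO(\theta^{3/4})$.
\end{lemma}

\begin{proof}
Column $k$ of $L$ is $F_{:,1:k}F_k^{-1}e_k$, and row $k$ of $U$ is $e_k^\top F_k^{-1}F_{1:k,:}$. Also $d_k^{-1}=e_k^\top F_k^{-1}e_k$ and $d_k=F_{kk}-F_{k,1:k-1}F_{k-1}^{-1}F_{1:k-1,k}$. Padded with zeros, $d_ke_k^\top F_k^{-1}$ is row $k$ of $L_p^{-1}$, and $d_kF_k^{-1}e_k$ is column $k$ of $U^{-1}$. These formulas give the bounds and, with the resolvent identity, the perturbation estimate. The converse follows from $F_k^{-1}=U_k^{-1}D_k^{-1}L_k^{-1}$.
\end{proof}

\paragraph{The initial point.}
Let $G=(g_1,\dots,g_p)$. By Markov's inequality, $\fnorm G\le\omega^2$ except with probability $\omega^{-2}$. The reciprocal norm of a row of $G_k^{-1}$ is the distance from one column of $G_k$ to the span of the others. It is distributed as the modulus of a standard Gaussian, so it is below $\omega^{-4}$ with probability at most $\omega^{-4}$. There are at most $p^2$ such rows. Hence $G$ is regular with probability at least $1-2\omega^{-2}\ge1-\tau$. The rest of the proof is deterministic on this event.

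Write $G=L_GD_GU_G$. Sign changes of columns commute with \eqref{eq:iter}, so we may assume that $D_G$ is positive. The pivots of $Y(0)$ are $\alpha_k=\theta^{3K+k}(D_G)_{kk}$, and
\[
\alpha_1\le\theta^{3K},\qquad\alpha_{k+1}/\alpha_k\lesssim\theta,\qquad\alpha_p\ge\theta^{3K+p+1}.
\]
Define real times $t_k$ by $\alpha_k\beta_k^{t_k}=1$. Since $\frac19\le\log\beta_k\le\frac14$,
\[
t_1\ge12K\log(1/\theta),\qquad t_{k+1}\ge t_k+1,\qquad t_p\le45K\log(1/\theta).
\]
For $m>k$ we have $\beta_m/\beta_k\le1-1/(10K)$, and so $(\beta_m/\beta_k)^{t_k}\le\theta$. For $m<k$ we have $\alpha_k\beta_m^{t_m}=\alpha_k/\alpha_m\lesssim\theta$. Together these give
\begin{equation}\label{eq:tiny}
\alpha_k\beta_m^t\lesssim\theta\qquad\text{if }m\ne k\text{ and }t\le t_{\min(m,k)}+1 .
\end{equation}
Put $\bar d_k(t)=\min\{1,\alpha_k\beta_k^t\}$.

\begin{lemma}\label{lem:scalar}
Let $t\le T$, $d_k(0)=\alpha_k$, and
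\begin{equation}\label{eq:scalar}
d_k(s+1)=\bigl(\beta_k-d_k(s)^2\bigr)d_k(s)(1+\zeta_s),\qquad|\zeta_s|\le\theta^{1/2},\quad 0\le s<t .
\end{equation}
Then, for $s\le t$,
\begin{gather*}
c_0\bar d_k(s)\le d_k(s)\le\min\{\tfrac35,\,2\bar d_k(s)\},\\
|d_k(s)-\sqrt{b_k}|\le C(1-c)^{s-t_k}+C\theta^{1/2}\qquad\text{if }s\ge t_k .
\end{gather*}
Consequently, with sums restricted to $s\le t$,
\begin{equation}\label{eq:summable}
\sum_{s<t_k}d_k(s)+\sum_{s\ge t_k}|d_k(s)-\sqrt{b_k}|\le C .
\end{equation}
\end{lemma}

\begin{proof}
The map $\psi(x)=(\beta_k-x^2)x$ is increasing on $[0,\frac35]$, and $\psi(\frac35)\le0.534$. Hence $0<d_k(s)\le\frac35$. Also $d_k(s)\le\alpha_k\beta_k^s(1+\theta^{1/2})^T\le2\alpha_k\beta_k^s$.

It follows that $\sum_{s\le t_k}d_k(s)\le C$. Each factor $1-d_k(s)^2/\beta_k$ is at least $0.68$, so the product of these factors over $s\le t_k$ is bounded below. This gives $d_k(s)\ge c_0\alpha_k\beta_k^s$ for $s\le t_k+1$, where we may take $c_0\le\frac14$. Since $\psi(c_0)\ge\frac{17}{16}c_0$, the bound $d_k(s)\ge c_0$ persists for all $s\ge t_k$.

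Finally, $\psi(x)-\sqrt{b_k}=(x-\sqrt{b_k})\bigl(1-x(x+\sqrt{b_k})\bigr)$, and the last factor lies in $[0,1-c_0/3]$ for $x\in[c_0,\frac35]$. This proves the second estimate. Summing it and using $T\theta^{1/2}\le1$ gives \eqref{eq:summable}.
\end{proof}

The off-diagonal entries will be governed in pairs by the matrices
\[
J_{jk}(x,z)=\begin{pmatrix}\beta_k-x^2-\rho^{k-j}z^2&-\rho^{k-j}xz\\-xz&\beta_j-x^2-z^2\end{pmatrix},\qquad j<k\le p .
\]

\begin{lemma}\label{lem:pair}
Let $J_{jk}^*=J_{jk}(\sqrt{b_j},\sqrt{b_k})$ and $\varrho=1-\gamma/5$. Then $\norm{(J_{jk}^*)^s}\le15\varrho^s$ for all integers $s\ge0$.
\end{lemma}

\begin{proof}
The entries of $I-J_{jk}^*$ lie in $[0,\frac14]$, so its eigenvalues are real and its norm is at most $\frac12$. Its characteristic polynomial is \eqref{eq:char} with $a=b_k\ge\gamma$, $d=b_j-b_k\ge\gamma$ and $r=\rho^{k-j}\le\frac12$. As in that proof, both eigenvalues are at least $\gamma/5$. The trace lies in $[\frac18,\frac38]$, so the larger eigenvalue lies in $[\frac1{16},\frac38]$.

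Thus $J_{jk}^*$ has a real Schur form with diagonal entries in $[0,\varrho]$, one of them at most $\frac{15}{16}$, and off-diagonal entry at most $\frac12$ in modulus. Since $\varrho\ge\frac{39}{40}$, the off-diagonal entry of the $s$-th power is at most $\frac12\varrho^s/(\varrho-\frac{15}{16})\le14\varrho^s$ in modulus.
\end{proof}

\paragraph{The scaling.}
For real $t\ge0$, $m\le n$ and $k\le p$, define the continuous functions
\[
h(t)=\max_{k\le p}\min\{\beta_k^t,1/\alpha_k\},\qquad
r_m(t)=\min\{1,\beta_m^t/h(t)\},\qquad
\phi_k(t)=\min\{1,\alpha_kh(t)\}.
\]

\begin{lemma}\label{lem:scaling}
Let $j\le p$.
\begin{enumerate}
\item[(i)] If $t\le t_j$, then $r_m=\beta_m^t/h$ for $m\ge j$ and $\phi_k=\alpha_kh$ for $k\ge j$. If $t\ge t_j$, then $r_j=\phi_j=1$. In both cases $r_j\phi_j=\bar d_j$.
\item[(ii)] The numbers $r_m$ and $\phi_k$ are nonincreasing in their index, and $r_m\phi_k\le\alpha_k\beta_m^t$. Each changes by a factor in $[\frac45,\frac54]$ in unit time.
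\item[(iii)] For $k>j$, the ratio $\phi_j/\phi_k$ is nonincreasing in $t$.
\item[(iv)] For $m>j$, the function $(r_j/r_m)(\beta_m/\beta_j)^t$ equals $1$ for $t\le t_j$ and is nonincreasing afterwards.
\end{enumerate}
\end{lemma}

\begin{proof}
The terms with $k\le j$ in the definition of $h$ are at most $1/\alpha_j$, and those with $k\ge j$ are at most $\beta_j^t$. The term $k=j$ is the smaller of these two numbers. So $h$ lies between $\beta_j^t$ and $1/\alpha_j$, which gives (i). Since $1\le h(t+1)/h(t)\le\frac54$, the definitions give (ii). Part (iii) holds because $h$ is nondecreasing and $\alpha_j>\alpha_k$.

For (iv), the case $t\le t_j$ follows from (i). For $t\ge t_j$ the function equals $\max\{\beta_m^t,h\}/\beta_j^t$. The terms of $h$ with $k\le j$ are then constant, and those with $k>j$ grow more slowly than $\beta_j^t$. So the function is a maximum of nonincreasing functions.
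\end{proof}

Let $R=\diag(r_m)\in\bbR^{n\times n}$ and $\Phi=\diag(\phi_k)\in\bbR^{p\times p}$. If $Y=LDU$, then $\hat Y=R^{-1}Y\Phi^{-1}$ has the factors
\[
\hat L=R^{-1}LR_p,\qquad\hat D=\diag(d_k/\bar d_k),\qquad\hat U=\Phi U\Phi^{-1}.
\]
At time zero they equal $L_G$, $I$ and $D_GU_GD_G^{-1}$. Let $i_t$ be the least $k$ with $t<t_k$, and put $i_t=p+1$ if there is none.

\begin{lemma}\label{lem:main}
For every integer $0\le t\le T$, the matrix $Y(t)$ has an $LDU$ factorization, and the following hold.
\begin{enumerate}
\item[(a)] $|y_{mk}(t)|\le\theta^{3/4}$ for $m\ne k$.
\item[(b)] $|\hat l_{mj}(t)|\le|\hat l_{mj}(0)|+t\theta^{1/2}$. If $j>i_t$, then also $|\hat l_{mj}(t)-\hat l_{mj}(0)|\le t\theta^{1/2}$.
\item[(c)] All entries of $\hat U(t)-\Phi(t)U(0)\Phi(t)^{-1}$ have modulus at most $t\theta^{1/2}$.
\item[(d)] The pivots satisfy \eqref{eq:scalar} up to time $t$.
\end{enumerate}
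\end{lemma}

\begin{proof}
The assertions hold at time zero. Assume that they hold up to time $t<T$. Steps 1 and 2 apply at each of these times, and we suppress the time argument.

\medskip\noindent\emph{Step 1: bounds on the scaled factors.}
By Lemma~\ref{lem:scaling}(iii), the matrices $\Phi U(0)^{\pm1}\Phi^{-1}$ are bounded entrywise by their initial values, so they are $\tO(1)$. Thus (b), (c), (d) and Lemma~\ref{lem:scalar} show that $\hat L$, $\hat U^{\pm1}$ and $\hat D^{\pm1}$ are $\tO(1)$. It follows that $L=\tO(1)$ and
\begin{equation}\label{eq:envelope}
|y_{mk}|\lesssim r_m\phi_k\le\alpha_k\beta_m^t .
\end{equation}
Assertion (a) has not been used in this step.

\medskip\noindent\emph{Step 2: the unscaled factors are nearly diagonal.}
We claim that
\begin{equation}\label{eq:near}
|u_{jk}|\lesssim\theta^{3/4}\ \ (k>j),\qquad
|l_{mj}|d_j\lesssim\theta^{3/4}\ \ (m>j),\qquad
y_{kk}=d_k+\tO(\theta^{3/2}).
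\end{equation}
If $j\ge i_t$, then $|u_{jk}|\lesssim\phi_k/\phi_j=\alpha_k/\alpha_j\lesssim\theta$, and $|l_{mj}|d_j\lesssim r_m\phi_j\lesssim\theta$ by \eqref{eq:tiny}. If $j<i_t$, then $d_j\ge c_0$, and we use
\[
y_{jk}=d_ju_{jk}+\sum_{i<j}l_{ji}d_iu_{ik},\qquad
y_{mj}=l_{mj}d_j+\sum_{i<j}l_{mi}d_iu_{ij}.
\]
With (a), induction on $j$ gives $|u_{jk}|\le2\theta^{3/4}/c_0$ and $|l_{mj}|d_j\le2\theta^{3/4}$, because each sum is at most $4p\theta^{3/2}/c_0\le\theta^{3/4}$ in modulus. The last claim in \eqref{eq:near} follows from $y_{kk}=d_k+\sum_{i<k}l_{ki}d_iu_{ik}$.

\medskip\noindent\emph{Step 3: one iteration in factored form.}
Put $E=UNU^{-1}-D^2$. Then \eqref{eq:iter} reads
\begin{equation}\label{eq:factored}
Y(t+1)=L'D'U-LDEU,\qquad
l'_{mj}=\frac{\beta_m-d_j^2}{\beta_j-d_j^2}\,l_{mj},\quad d_j'=(\beta_j-d_j^2)d_j .
\end{equation}
Let $N'=Y^\top Y-N$. This matrix is strictly lower triangular and is $\tO(\theta^{3/4})$ by (a). Since $YU^{-1}=LD$,
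\[
\Phi E\Phi^{-1}=\Phi\,(UY^\top L-D)\,D\Phi^{-1}-\hat U\,(\Phi N'\Phi^{-1})\,\hat U^{-1}.
\]
Conjugation by $\Phi$ does not increase the moduli of entries below the diagonal, so the second term is $\tO(\theta^{3/4})$. In the first term, $\norm\Phi\le1$ and $\norm{D\Phi^{-1}}\le2$. By (a) and \eqref{eq:near}, $UY^\top L=DL_p+\tO(\theta^{3/4})$. Moreover $DL_p=D+\tO(\theta^{3/4})$, because $d_m\le2\bar d_j\le2d_j/c_0$ for $j<m\le p$. Hence $\Phi E\Phi^{-1}=\tO(\theta^{3/4})$, and
\[
R^{-1}(LDEU)\Phi^{-1}=\hat L\hat D(\Phi E\Phi^{-1})\hat U=\tO(\theta^{3/4}).
\]
Let $\hat L',\hat D',\hat U'$ be the factors $L',D',U$ scaled with $R(t+1)$ and $\Phi(t+1)$. By Lemma~\ref{lem:scaling}(ii),
\begin{equation}\label{eq:pert}
\hat Y(t+1)=\hat L'\hat D'\hat U'+\tO(\theta^{3/4}).
\end{equation}

\medskip\noindent\emph{Step 4: proof of (b), (c) and (d) at time $t+1$.}
We show that $\hat L'\hat D'\hat U'$ is regular. The entries of $\hat D'$ lie between two positive absolute constants. By (c) and Lemma~\ref{lem:scaling}(iii), $\hat U'$ is within $t\theta^{1/2}$ of $\Phi(t+1)U(0)\Phi(t+1)^{-1}$ entrywise. Thus $(\hat U')^{\pm1}=\tO(1)$.

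Write $\hat l'_{mj}=\pi_{mj}\hat l_{mj}$ for $m>j$. The fraction in \eqref{eq:factored} lies in $(0,\beta_m/\beta_j]$, so Lemma~\ref{lem:scaling}(iv) gives $0<\pi_{mj}\le1$. If $j>i_t$, then $t+1\le t_j$ and $d_j\le2\alpha_j/\alpha_{i_t}\lesssim\theta$. Therefore
\[
\pi_{mj}=\frac{1-d_j^2/\beta_m}{1-d_j^2/\beta_j}=1+\tO(\theta^2)\qquad(j>i_t).
\]
Partition the triangular matrix $\hat L'_p$ according to the indices smaller than, equal to, and larger than $i_t$; some groups may be empty. The three diagonal blocks are as follows.
\begin{itemize}
\item The first is $I+\tO(\theta^{3/4})$ by \eqref{eq:near}, since $r_j=1$ and $d_j\ge c_0$ for $j<i_t$.
\item The second is the number $1$.
\item The third is within $\tO(T\theta^{1/2})$ of a trailing block of $(L_G)_p$, by (b). The inverse of that block is a trailing block of $(L_G)_p^{-1}$, and so is $\tO(1)$.
\end{itemize}
All entries of $\hat L'$ are $\tO(1)$, and block inversion with three blocks gives $(\hat L'_p)^{-1}=\tO(1)$.

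By Lemma~\ref{lem:ldu} and \eqref{eq:pert}, $\hat Y(t+1)$ has an $LDU$ factorization whose factors differ from $\hat L',\hat D',\hat U'$ by $\tO(\theta^{3/4})$. The error added in this step is thus $\tO(\theta^{3/4})\le\theta^{1/2}$ in each of (b), (c) and (d), which proves them at time $t+1$. In particular, \eqref{eq:envelope} holds at time $t+1$.

\medskip\noindent\emph{Step 5: proof of (a) at time $t+1$.}
Consider an off-diagonal entry whose smaller index is $j$. If $t\le t_j$, it is $\tO(\theta)$ at time $t+1$ by \eqref{eq:envelope} and \eqref{eq:tiny}.

Suppose that $t>t_j$ and put $s_0=\lceil t_j\rceil$. By the same two estimates, all off-diagonal entries with smaller index $j$ are $\tO(\theta)$ at time $s_0$. For $s_0\le s\le t$, assertion (a) and \eqref{eq:near} give
\[
N_{kk}=d_k^2+\tO(\theta^{3/2}),\qquad
N_{ik}=\rho^{\max(i-k,0)}(d_iy_{ik}+d_ky_{ki})+\tO(\theta^{3/2})\quad(i\ne k).
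\]
Substituting in \eqref{eq:iter}, we find for $j<k\le p<m$ that
\begin{align*}
\begin{pmatrix}y_{kj}(s+1)\\y_{jk}(s+1)\end{pmatrix}
&=J_{jk}\bigl(d_j(s),d_k(s)\bigr)\begin{pmatrix}y_{kj}(s)\\y_{jk}(s)\end{pmatrix}+\tO(\theta^{3/2}),\\
y_{mj}(s+1)&=\bigl(\beta_m-d_j(s)^2\bigr)y_{mj}(s)+\tO(\theta^{3/2}).
\end{align*}
The second relation also holds for $j=p$.

Compare the matrix in the first recursion with $J_{jk}(\sqrt{b_j},0)=\diag(\beta_k-b_j,1)$ when $s<t_k$, and with $J_{jk}^*$ when $s\ge t_k$. Compare the scalar in the second with $\beta_m-b_j\in[0,1]$. The powers of each comparison matrix have norm at most $15$, by Lemma~\ref{lem:pair}. The norms of the deviations sum to at most $C$, by \eqref{eq:summable}. If all powers of $J$ have norm at most $15$, expanding the product gives
\[
\Bigl\lVert\prod_s(J+V_s)\Bigr\rVert\le15\exp\Bigl(15\sum_s\norm{V_s}\Bigr).
\]
We apply this separately before and after $t_k$. All propagators of the two recursions are therefore bounded by an absolute constant. The entry at time $t+1$ is $\tO(\theta+T\theta^{3/2})=\tO(\theta)$, which is at most $\theta^{3/4}$.
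\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Choose $C_1$ so that $(1-c)^{T-t_p}\le\theta$, with $c$ from Lemma~\ref{lem:scalar}. This is possible because $t_p\le45K\log(1/\theta)$. Lemmas~\ref{lem:scalar} and~\ref{lem:main} and \eqref{eq:near} then give $Y(T)-Y^*=\tO(\theta^{1/2})$, with all signs in $Y^*$ positive.

Let $\mathcal J$ be the derivative of the map \eqref{eq:iter} at $Y^*$. It multiplies the entry $(k,k)$ by $1-2b_k$, multiplies the entry $(m,j)$ with $m>p$ by $\beta_m-b_j$, and acts on the remaining pairs by $J_{jk}^*$. Hence $\fnorm{\mathcal J^sZ}\le15\varrho^s\fnorm Z$. The norm $\norm Z_*=\sup_{s\ge0}\varrho^{-s}\fnorm{\mathcal J^sZ}$ satisfies
\[
\fnorm Z\le\norm Z_*\le15\fnorm Z,\qquad\norm{\mathcal JZ}_*\le\varrho\norm Z_* .
\]
Put $Z(t)=Y(t)-Y^*$. The map is cubic, so $Z(t+1)=\mathcal JZ(t)+\tO(\norm{Z(t)}_*^2)$ whenever $\norm{Z(t)}_*\le1$. Since $1/\gamma\lesssim1$, the remainder has $*$-norm at most $\frac\gamma{10}\norm{Z(t)}_*$ as long as $\norm{Z(t)}_*\le\norm{Z(T)}_*\lesssim\theta^{1/2}$. By induction,
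\[
\norm{Z(t+1)}_*\le(1-\gamma/10)\norm{Z(t)}_*\qquad(t\ge T).
\]
As $\gamma/10=1/(80K)$ and $\norm{Z(T)}_*\le1$, the theorem follows.
\end{proof}

\subsection{Coordinate Descent}

The grading keeps the inexpensive exact line search on which the coordinate method of \cite{GLS} relies. By \eqref{eq:grad}, the derivative of $\xi\mapsto f(X+\xi e_ke_j^\top)$ is
\[
\mu_j\xi^3+3\mu_jx_{kj}\xi^2
+\Bigl(A_{kk}-\sigma_j+\mu_j(S_{jj}+x_{kj}^2)+\sum_{i=1}^p\mu_{\min(i,j)}x_{ki}^2\Bigr)\xi+(\nabla f(X))_{kj}.
\]
If $AX$ and $S$ are maintained, the coefficients cost $O(p)$ operations. We do not prove convergence of the resulting coordinate method.

\section{Comparison on a Model Spectrum}\label{sec:compare}

When the lowest eigenvalues are equally spaced, the results of Section~\ref{sec:model} can be evaluated explicitly. In this case the two weight matrices proposed in \cite{GLS} coincide. For $\mu=1$, their entries are equally spaced from $(\lambda_1+\lambda_n)/2$ down to $(\lambda_p+\lambda_{p+1})/2$.

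\begin{corollary}\label{cor:equal}
Suppose that $\delta_1=\dots=\delta_p$, $p\ge2$ and $\kappa_0\ge2p$. The weights of \cite{GLS} give $\kappa\ge(2p-3)\kappa_0$. The optimal weights for WTPM give
\begin{equation}\label{eq:equal}
\kappa=\min_{0<u<1}\max\Bigl\{\frac{\kappa_0}u,\ 1+\frac{q^{p-1}-1}{u^2}\Bigr\},\qquad q=\frac{1+u}{1-u}.
\end{equation}
If $p\to\infty$, $\kappa_0/p\to\infty$ and $\log\kappa_0=o(p)$, this equals $(2+o(1))\,p\kappa_0/\log(\kappa_0/p)$.
\end{corollary}

\begin{proof}
For the weights of \cite{GLS}, $a_1=\Delta/2$ and $a_1-a_2=(\Delta-\delta)/(2p-2)$. Hence $(a_1+a_2)/(a_1-a_2)\ge2p-3$, and \eqref{eq:lower} gives the first claim.

Each step of \eqref{eq:rec} multiplies $\hat a_i+(\delta^2-\nu^2)/(2\nu)$ by $q$, where $u=\nu/\delta$. The starting value is $\delta^2/(2\nu)$. Substituting in \eqref{eq:optW} gives \eqref{eq:equal}.

Put $y=\log(\kappa_0/p)$ and $x=2(p-1)u$, and fix $0<\epsilon<1$. The two entries in \eqref{eq:equal} are
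\[
\frac{2p(p-1)e^y}{x}\qquad\text{and}\qquad1+\frac{4(p-1)^2(q^{p-1}-1)}{x^2}.
\]
At $x=(1-\epsilon)y$ we have $u\to0$ and $q^{p-1}=e^{x(1+o(1))}$, so the first entry is eventually the larger one. This gives the upper bound. For $x\le(1+\epsilon)y$, the first entry is at least $2(p-1)\kappa_0/((1+\epsilon)y)$. For $x\ge(1+\epsilon)y$, we use $q^{p-1}\ge e^x$ and the fact that $(e^x-1)/x^2$ increases for $x\ge2$. The second entry then eventually exceeds $2p\kappa_0/y$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

Table~\ref{tab} collects the bounds. In the regime of Corollary~\ref{cor:equal}, the optimal $W$ improves on the weights of \cite{GLS} by a factor of at least $(1-o(1))\log(\kappa_0/p)$. Grading gains a further factor of about $2p/\log(\kappa_0/p)$. Both factors tend to infinity.

\begin{table}[ht]
\centering
\caption{Hessian condition numbers for equal gaps, in the regime of Corollary~\ref{cor:equal}.}\label{tab}
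\begin{tabular}{ll}
\toprule
Model & $\kappa$\\
\midrule
WTPM with the weights of \cite{GLS} & $\ge(2p-3)\kappa_0$\\
WTPM with optimal weights & $(2+o(1))\,p\kappa_0/\log(\kappa_0/p)$\\
Graded model, $\rho=1/2$, $\sigma=\lambda_{p+1}$ & $\le5\kappa_0$\\
Graded model, $\rho\to0$, $\sigma=\lambda_{p+1}$ & $\to\kappa_0$\\
Any $C^2$ penalty on $X^\top X$ & $\ge\kappa_0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For matrices whose $p+1$ lowest eigenvalues are distinct, we have found the best conditioning that WTPM can achieve and shown that it can exceed $\kappa_0$ by an unbounded factor. A geometrically graded penalty keeps the eigenvector minimizers and the absence of spurious local minima, and it attains the order $\kappa_0$, which no penalty on the Gram matrix can improve. From a sufficiently small graded Gaussian point, gradient descent in exact arithmetic achieves this order globally, up to a logarithm.

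Several questions remain open. Theorem~\ref{thm:global} does not cover initial points of ordinary size, rounding errors, or the ungraded model \eqref{eq:wtpm}. The convergence of compressed coordinate descent for the graded model is also unproved, and its performance on FCI matrices has not been tested.

\begin{thebibliography}{99}

\bibitem{Bao} X.~Bao, J.~Lucas, S.~Sachdeva, and R.~Grosse, \emph{Regularized linear autoencoders recover the principal components, eventually}, NeurIPS, 2020, arXiv:2007.06731.

\bibitem{TriOFM} W.~Gao, Y.~Li, and B.~Lu, \emph{Triangularized orthogonalization-free method for solving extreme eigenvalue problems}, 2020, arXiv:2005.12161.

\bibitem{TriOFMglobal} W.~Gao, Y.~Li, and B.~Lu, \emph{Global convergence of triangularized orthogonalization-free method}, 2021, arXiv:2110.06212.

\bibitem{GLS} W.~Gao, Y.~Li, and H.~Shen, \emph{Weighted trace-penalty minimization for full configuration interaction}, 2023, arXiv:2301.07270.

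\bibitem{Gemp} I.~Gemp, B.~McWilliams, C.~Vernade, and T.~Graepel, \emph{EigenGame: PCA as a Nash equilibrium}, 2020, arXiv:2010.00554.

\bibitem{JCD} L.~Jiang, Y.~Chen, and L.~Ding, \emph{Algorithmic regularization in model-free overparametrized asymmetric matrix factorization}, 2022, arXiv:2203.02839.

\bibitem{KH} P.~J. Knowles and N.~C. Handy, \emph{A new determinant-based full configuration interaction method}, Chem. Phys. Lett., 111 (1984), pp.~315--321.

\bibitem{LLL} Z.~Li, Y.~Luo, and K.~Lyu, \emph{Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning}, 2020, arXiv:2012.09839.

\bibitem{Liao} F.~Liao, W.~Su, and A.~Kyrillidis, \emph{Provable model-parallel distributed principal component analysis with parallel deflation}, 2025, arXiv:2502.17615.

\bibitem{Oftadeh} R.~Oftadeh, J.~Shen, Z.~Wang, and D.~Shell, \emph{Eliminating the invariance on the loss landscape of linear autoencoders}, ICML, 2020.

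\bibitem{PG} Z.~Peng and B.~Gao, \emph{Preconditioning for quadratic matrix optimization via constraint reshaping}, 2026, arXiv:2611.26078.

\bibitem{Ryu} J.~J. Ryu, X.~Xu, H.~S.~M. Erol, Y.~Bu, L.~Zheng, and G.~W. Wornell, \emph{Operator SVD with neural networks via nested low-rank approximation}, ICML, 2024, arXiv:2402.03655.

\bibitem{Siegel} J.~W. Siegel, \emph{Accelerated optimization with orthogonality constraints}, 2019, arXiv:1903.05204.

\bibitem{SS} D.~St\"oger and M.~Soltanolkotabi, \emph{Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction}, 2021, arXiv:2106.15013.

\bibitem{CDFCI} Z.~Wang, Y.~Li, and J.~Lu, \emph{Coordinate descent full configuration interaction}, J. Chem. Theory Comput., 15 (2019), pp.~3558--3569.

\bibitem{WYLZ} Z.~Wen, C.~Yang, X.~Liu, and Y.~Zhang, \emph{Trace-penalty minimization for large-scale eigenspace computation}, J. Sci. Comput., 66 (2016), pp.~1175--1203.

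\bibitem{Wilkinson} J.~H. Wilkinson, \emph{The Algebraic Eigenvalue Problem}, Clarendon Press, Oxford, 1965.

\end{thebibliography}
\end{document}
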